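# Score Smoothing Recovers Densities on Curved Manifolds at Near-Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing the empirical score of a diffusion model is known to make it interpolate evenly spaced points on a line, with a finite KL divergence from the uniform density. We extend this effect to random samples from an unknown curved manifold and show that the divergence tends to zero. Our smoothing caps the curvature of the log-density, and it reproduces the known piece-wise linear model on evenly spaced data. Given $n$ samples from a $\beta$-Hölder density ($\beta\le1$) on a $k$-dimensional $C^2$ manifold, we run the denoising dynamics down to zero noise. All but $1/n$ of the output lies within $O((\log n/n)^{2/k})$ of the manifold. After projection, every Borel set receives at least a $1-\tilde O(n^{-\beta/(2\beta+k)})$ fraction of its true mass. Up to logarithms, this gives the minimax rate in total variation, and we also obtain the minimax rate in KL divergence for $\beta\le1/2$. For Lipschitz densities, one schedule depending only on $n$ works for all manifolds and dimensions.

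## 1 Introduction

A diffusion model driven by the exact *empirical score function* (ESF) returns its training set. One explanation for the novel samples seen in practice is that the learned score is smoother than the ESF (Scarvelis et al., 2023; Aithal et al., 2024).

The paper *On the Interpolation Effect of Score Smoothing*, cited below as [IESS], made this mechanism precise. It considers evenly spaced points on a segment and averages a piece-wise linear proxy of the ESF over a window. It then solves the denoising dynamics (its Propositions 3 and 6) and shows that the output has a density component on the segment. For two points, it bounds the KL divergence from the uniform density by roughly $1/(3t_0)$, where $t_0$ is the time at which smoothing begins (its Corollary 5). It leaves open multi-dimensional and nonlinear manifolds, as well as the estimation of an underlying density.

We address these questions together, for a smoothing of the exact ESF. The main result is Theorem 5. It shows that the output nearly dominates the true distribution on every Borel subset of the manifold, at a nearly optimal rate, while staying much closer to the manifold than the typical distance between samples. We also prove that window averaging cannot give such a result, even on a line.

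### 1.1 Notations

The training set $S=\{y_1,\dots,y_n\}\subset\mathbb R^d$ consists of $n\ge2$ distinct points. Its convex hull is $K$ and its smallest pairwise distance is $2\Delta$. We write $N(z)$ for the set of training points nearest to $z$, and $d_A$ for the distance to a set $A$. The sets $\operatorname{conv}N(z)$ are the faces of the Delaunay tessellation of $K$. Throughout, $\sigma=\sqrt t$ and $L=\log n$.

## 2 Background

Let $p_t^{(n)}=\frac1n\sum_i\mathcal N(y_i,tI)$, and define

$$g_t(x)=t\log\sum_i e^{(x\cdot y_i-|y_i|^2/2)/t},\qquad g_0(x)=\max_i\big(x\cdot y_i-|y_i|^2/2\big).$$

Up to an additive constant, $t\log p^{(n)}_t=g_t-|x|^2/2$. The ESF is therefore $(\nabla g_t(x)-x)/t$. Here $\nabla g_t(x)$ and $t\nabla^2g_t(x)$ are the mean and covariance of the $y_i$ under the posterior weights $w_i\propto e^{-|x-y_i|^2/2t}$.

For a score of the form $(m_t(x)-x)/t$, we call $m_t$ the *denoiser*. The probability flow ODE (Song et al., 2021) then reads

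$$\frac{dx}{d\sigma}=\frac{x-m_t(x)}{\sigma}.\tag{1}$$

As in [IESS], we draw $x_{t_0}\sim p^{(n)}_{t_0}$ and solve (1) backward to $t=0$. We denote the law of the endpoint by $\hat p_0$. If $m_t=\nabla g_t$, then $x_t\sim p_t^{(n)}$ at all times and the output lies in $S$.

## 3 Mathematical Analysis

For $\lambda>0$, let $\mathcal E_\lambda\psi$ be the smallest function $\chi\ge\psi$ such that $\chi-\lambda|x|^2/2$ is concave. This operation fills in those valleys of $\psi$ that are more sharply curved than $\lambda$. It is a classical envelope (Lasry & Lions, 1986; Zhang et al., 2015), and it commutes with rigid motions.

Fix $\kappa>0$. For $0<t<1/\kappa$, we use the square-root schedule of [IESS] and define the smoothed ESF by

$$\delta_t=\sqrt{\kappa t},\qquad a_t=1-\delta_t,\qquad \hat s_t=\nabla\,\mathcal E_{\delta_t/(a_tt)}\log p_t^{(n)}.\tag{2}$$

Its denoiser is $m_t=\nabla\mathcal E_{1/a_t}g_t$. Unless stated otherwise, (1) refers to this denoiser.

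### 3.1 Piece-wise linear approximation at small $t$

As a tool, we compare $m_t$ with the proxy $\bar m_t=\nabla\mathcal E_{1/a_t}g_0$. Put

$$\gamma_t=\log\big(1+(n-1)e^{-a_t\Delta^2/2t}\big),\qquad \omega(t)=\int_0^t\sqrt{\gamma_s/a_s}\,\frac{ds}{2s}<\infty .$$

For fixed $S$, both quantities are exponentially small in $1/t$.

**Lemma 1.**

1. *The maps $m_t$ and $\bar m_t$ take values in $K$ and are continuous in $(t,x)$. They are monotone and $1/a_t$-Lipschitz in $x$.*
2. *Every $x$ has a unique representation $x=a_tm+\delta_tz$ with $m\in\operatorname{conv}N(z)$, and $\bar m_t(x)=m$.*
3. *$\sup_x|m_t(x)-\bar m_t(x)|\le\sqrt{t\gamma_t/a_t}$.*

The representation in part 2 is the mixed complex of Edelsbrunner (1999). For evenly spaced points on a line, it shows that the proxy score equals $\delta_t(x-c)/(a_tt)$ within distance $a_t\Delta$ of each midpoint $c$, and is unsmoothed elsewhere. This is exactly the score (16) of [IESS] with window $\tau_t=a_t\Delta$, whose parameter $\kappa$ is our $\kappa\Delta^2$.

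As in that model, a large $\kappa$ makes the score matching loss small as $t\to0$.

**Proposition 2.** *Let $\xi$ be a standard Gaussian vector of dimension $\dim K$. Then*

$$\Big(t\,\mathbb E_{p_t^{(n)}}|\hat s_t-\nabla\log p_t^{(n)}|^2\Big)^{1/2}\le \frac1{a_t}\Big(\mathbb E\,(|\xi|-\Delta\sqrt\kappa)_+^2\Big)^{1/2}+\sqrt{\gamma_t/a_t}.$$

Both statements are proved in Appendix A.1.

### 3.2 Effect on the denoising dynamics

Closeness of two flows says nothing about KL divergence, since an arbitrarily small displacement can make a density singular. We need the stronger fact that the two flows reach exactly the same endpoints, together with a bound on expansion.

**Proposition 3.** *Let $0<t<1/\kappa$. The backward solution of (1) started from $x$ at time $t$ converges to a point $\Phi_t(x)$. The map $\Phi_t:\mathbb R^d\to K$ is onto and $1/a_t$-Lipschitz. For every $x$ there is an $x'$, and for every $x'$ there is an $x$, such that*

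$$\Phi_t(x)=\bar m_t(x'),\qquad |x-x'|\le\sqrt t\,\omega(t).\tag{3}$$

This already yields interpolation for every training set. For almost every $m\in K$, let $c(m)$ be the circumcenter, within the affine hull of $S$, of the Delaunay cell containing $m$. Set $\varrho(m)=d_S(a_{t_0}m+\delta_{t_0}c(m))$.

**Corollary 4.** *Let $k=\dim K$, let $u_K$ be uniform on $K$, and let $0<t_0<1/\kappa$. Then*

$$\mathrm{KL}(u_K\|\hat p_0)\le\frac{\mathbb E_{u_K}\big(\varrho+\sqrt{t_0}\,\omega(t_0)\big)^2}{2t_0}+\log\frac{n(2\pi t_0)^{k/2}}{a_{t_0}^k\operatorname{vol}_k(K)}<\infty.$$

The proofs are in Appendix A.2. For $S=\{\pm1\}$ and $\delta=\delta_{t_0}$, the leading term is $(1+\delta+\delta^2)/(6t_0)$. This is less than half of the term $1/(3t_0(1-\delta))$ in [IESS].

### 3.3 Higher dimensions: a curved manifold as hidden support

Let $M\subset\mathbb R^d$ be a compact $C^2$ submanifold without boundary, of dimension $1\le k<d$. The training points are drawn independently from $\mu=f\,\mathrm{vol}_M$, where $f>0$ is $\beta$-Hölder for some $\beta\in(0,1]$.

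Let $\pi$ be a measurable nearest-point map onto $M$, and let $\hat\mu=\pi_\#\hat p_0$. The sampler never uses $\pi$. We need it only to compare the output with a distribution supported exactly on $M$.

Set $\sigma_n=n^{-1/(2\beta+k)}$. We allow either of two schedules:

- **(A)** $\kappa=L^4\sigma_n^{2\beta-2}$, with any $t_0\in[\sigma_n^2,1/(4\kappa)]$.
- **(B)** $\kappa=L^4$, with $t_0=\sigma_n^2$.

**Theorem 5 (main result).** *There are constants $C$ and $n_0$, depending only on $M$, $\beta$, $\min f$ and the Hölder norm of $f$, with the following property. For $n\ge n_0$ and either schedule, with probability at least $1-C/n$ over the training set:*

1. *The output is close to the manifold:*
$$\hat p_0\big\{d_M>C(L/n)^{2/k}\big\}\le1/n.$$
2. *For every Borel set $B\subset M$,*
$$\hat\mu(B)\ge\big(1-CL^2n^{-\beta/(2\beta+k)}\big)\,\mu(B).$$
*In particular, $\mathrm{TV}(\mu,\hat\mu)\le CL^2n^{-\beta/(2\beta+k)}$.*
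3. *The KL divergence and the probability of memorization satisfy*
$$\mathrm{KL}(\mu\|\hat\mu)\le C\big(L^3\sigma_n^{2\beta}+\sqrt\kappa\,\sigma_n\big),\qquad \hat p_0(S)\le C\sqrt\kappa\,\sigma_n .$$
*Both bounds tend to zero. Under (B), $\mathrm{KL}(\mu\|\hat\mu)\le CL^3n^{-\min(2\beta,1)/(2\beta+k)}$.*

The theorem is proved in Appendix A.3.

**On the rates.** The distance in part 1 is the minimax rate for estimating a $C^2$ manifold in Hausdorff distance (Genovese et al., 2012; Kim & Zhou, 2015). For positive Hölder densities on a known $k$-dimensional domain, the minimax rates are $n^{-\beta/(2\beta+k)}$ in total variation and $n^{-2\beta/(2\beta+k)}$ in KL divergence (Yang & Barron, 1999). Up to logarithms, we match the first for all $\beta\le1$ and the second for $\beta\le1/2$.

**On tuning.** For $\beta=1$, schedule (A) permits $\kappa=\log^4n$ and $t_0=1/(4\kappa)$. These values involve neither $k$, $M$ nor $f$, yet they give the rate $n^{-1/(k+2)}$ up to logarithms. The proof shows why: for $\sigma\ge\sigma_n$, the envelope leaves the ESF exactly unchanged near $M$.

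**On early stopping.** Stopping the unsmoothed dynamics cannot give parts 1 and 2 together. Part 1 would force $\sigma=O((L/n)^{2/k})$. The projected output would then concentrate on $n$ balls of radius $O(L\sigma)$, whose total $\mu$-mass tends to zero.

### 3.4 Window averaging requires even spacing

The next result explains why we extend the model of [IESS] through (2). Write $(\tau*\psi)(x)=\frac1{2\tau}\int_{x-\tau}^{x+\tau}\psi$.

**Proposition 6.** *Let $d=1$, and drive (1) by the window-averaged ESF, whose denoiser is $\tau_t*g_t'$.*

1. *If $S$ is evenly spaced and $\tau_t=a_t\Delta$, then Proposition 3 and Corollary 4 hold with $\omega(t)$ replaced by $L\sqrt t/(2a_t\Delta)$.*
2. *If $S$ is not evenly spaced, then for every continuous schedule $\tau_t>0$ on $(0,t_0]$, some open subinterval of $K$ contains no endpoint of a trajectory. Hence $\mathrm{KL}(u_K\|\hat p_0)=\infty$ whenever $\hat p_0$ exists.*

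The proof is in Appendix A.4. Part 1 also removes the piece-wise linear approximation from the interpolation result of [IESS].

## 4 Discussions and Limitations

The square-root schedule balances two needs. The cap is tight enough that the flow from time $t$ expands distances by at most $1/a_t$, so mass cannot be drained from the gaps between samples. It is also loose enough to accommodate the curvature of $M$ at distance about $\sqrt t$, so the normal noise is still removed.

**Limitations.** We do not show that neural networks learn (2), and we give no experiments or computational guarantees. Our constants may depend on the ambient dimension. The KL bound does not match the minimax rate for $\beta>1/2$, and we do not exploit smoothness beyond $\beta=1$. Proposition 2 gives a small loss only when $\Delta\sqrt\kappa$ is large, which is not the regime of Theorem 5.

## 5 Related works

**Score smoothing.** The closest work is [IESS], from which we take the question, the initialization and the square-root schedule. Its later version (Chen, 2026) connects the smoothing to network regularization, and its analysis still concerns evenly spaced collinear data. Scarvelis et al. (2023) show that smoothed scores point toward barycenters of training points. Farghly et al. (2025) treat curved manifolds by comparing two log-smoothed densities at a fixed positive noise level. Theorem 5 compares the endpoint of the dynamics with the population distribution.

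**Diffusion models and the manifold hypothesis.** Lyu et al. (2025) append one denoising step to the empirical dynamics and obtain a Wasserstein rate for $C^2$ densities. Our kernel estimates in Step 1 below are of the same standard type as theirs. Bonis et al. (2026) obtain near-minimax Wasserstein rates from constrained score matching. Chen & Slepčev (2026) learn a projection with a different objective, with Wasserstein bounds and the same Hausdorff rate as ours. Bounds in these metrics do not exclude an output whose projection is singular.

Shen et al. (2026) prove a coverage bound $\hat\mu(B)\ge c\,\mu(B)$ for a distribution close to the output. For $C^2$ manifolds, it applies to balls of radius $\tilde O(n^{-1/(2k)})$. They allow learned scores and merely bounded densities. For our explicit score and Hölder densities, coverage holds on all Borel sets, with $c\to1$ at a near-optimal rate.

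**Convex geometry.** Zhang et al. (2015) study the regularity of the corresponding envelope of a squared distance function. Parts 1 and 2 of Lemma 1 are essentially known from this literature and from Edelsbrunner (1999). We include proofs for completeness.

## A Appendix

We drop the time subscript from $a$ and $\delta$ when it is clear.

### A.1 Proofs of Lemma 1 and Proposition 2

**Part 1.** Let $g\in\{g_t,g_0\}$ and $G=\mathcal E_{1/a}g$. Call $\chi$ *admissible* if $\chi\ge g$ and $\chi-|x|^2/2a$ is concave. Admissible functions exist because $g$ is Lipschitz. Their infimum $G$ is admissible, and hence continuous.

For any $v$, convexity of $g$ makes $\frac12(G(\cdot+v)+G(\cdot-v))$ admissible, so this function is at least $G$. Thus $G$ is convex. Since $G-|x|^2/2a$ is also concave, $G$ is $C^{1,1}$ with $0\preceq\nabla^2G\preceq I/a$.

The function $G(\cdot-v)+\max_i v\cdot y_i$ is admissible too. Hence $v\cdot\nabla G\le\max_iv\cdot y_i$ for all $v$, which means $\nabla G\in K$.

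The envelope is 1-Lipschitz in the supremum norm, and $|g_t-g_s|\le L|t-s|$. Averaging majorants shows that $\lambda\mapsto\mathcal E_\lambda g(x)$ is convex, hence continuous on $(0,\infty)$. So $G(x)$ is continuous in $t$. Pointwise convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of their gradients. This gives joint continuity.

**Part 2.** Let $\bar G=\mathcal E_{1/a}g_0$ and

$$P_z(x)=\frac{|x-\delta z|^2}{2a}+\delta g_0(z).$$

For fixed $x$, this is strongly convex in $z$. Its minimizer is characterized by $m:=(x-\delta z)/a\in\partial g_0(z)=\operatorname{conv}N(z)$. This proves existence and uniqueness of the representation.

For any probability vector $w$, put $y_w=\sum_iw_iy_i$. The inequality $|u|^2/2a\ge u\cdot y_w-a|y_w|^2/2$ and the definition of $g_0$ give, for all $x'$,

$$P_z(x')\ge x'\cdot y_w-\frac a2|y_w|^2-\frac\delta2\sum_iw_i|y_i|^2.\tag{4}$$

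Taking point masses for $w$ gives $P_z\ge g_0$, with equality at $ay_i+\delta z$ for each $y_i\in N(z)$. So $\bar G-P_z$ is concave, nonpositive, and zero at these points. It therefore vanishes on their convex hull, which contains $x$. It follows that $\bar G(x)=P_z(x)$ and $\nabla\bar G(x)=\nabla P_z(x)=m$.

**Part 3.** Let $w$ be the posterior weights at $x$, with entropy $H(w)$. Then $g_t(x)=\sum_iw_i(x\cdot y_i-|y_i|^2/2)+tH(w)$. By (4) and the Gibbs variational inequality,

$$g_t(x)-\bar G(x)\le tH(w)-\frac a2\sum_iw_i|y_i-y_w|^2\le t\log\sum_ie^{-a|y_i-y_w|^2/2t}\le t\gamma_t.$$

The last step holds because at most one $y_i$ is closer than $\Delta$ to $y_w$.

Since also $g_t\ge g_0$, the function $D=\mathcal E_{1/a}g_t-\bar G$ takes values in $[0,t\gamma_t]$. Its Hessian lies between $-I/a$ and $I/a$. With $v=\nabla D(x)$, Taylor's inequality gives

$$t\gamma_t\ge D(x+av)-D(x-av)\ge a|v|^2.\qquad\square$$

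**Proposition 2.** Write $x=y+\sigma\xi$, with $y$ uniform on $S$ and $\xi\sim\mathcal N(0,I_d)$. Since $\nabla g_t(x)=\mathbb E[y\mid x]$, the loss is at most $t^{-1}\mathbb E|m_t(x)-y|^2$.

Let $\xi^\parallel$ be the component of $\xi$ parallel to $K$. By part 2, $\bar m_t(x)=y$ whenever $|\xi^\parallel|\le\Delta\sqrt\kappa$. Part 1 then gives $|\bar m_t(x)-y|\le\sigma(|\xi^\parallel|-\Delta\sqrt\kappa)_+/a$ for all $\xi$. Part 3 and the triangle inequality finish the proof. $\square$

### A.2 Proofs of Proposition 3 and Corollary 4

**Proposition 3.** Write $x'=a_tm+\delta_tz$ as in Lemma 1. The path

$$x'_s=a_sm+\delta_sz=m+\sqrt{\kappa s}\,(z-m)$$

satisfies $\bar m_s(x'_s)=m$. It therefore solves (1) for the proxy denoiser, and it ends at $m=\bar m_t(x')$.

Let $x_s$ and $x_s'$ be any trajectories for $m_s$ and $\bar m_s$, respectively, and let $D=x_s-x'_s$. With $\sigma=\sqrt s$,

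$$\frac d{d\sigma}\frac D\sigma=-\frac{m_s(x_s)-m_s(x'_s)}{\sigma^2}-\frac{m_s(x'_s)-\bar m_s(x'_s)}{\sigma^2}.$$

By monotonicity, the first term on the right has a nonpositive inner product with $D$. Lemma 1 then gives $\frac d{d\sigma}(|D|/\sigma)\le\sqrt{\gamma_s/a_s}/\sigma$ almost everywhere. So if the trajectories meet at a time $s_*>0$,

$$|x_s-x'_s|\le\sqrt s\,\omega(s)\qquad\text{for }s_*\le s\le t.\tag{5}$$

Both ODEs are globally Lipschitz on compact subintervals of $(0,t]$. Fix a trajectory of either one, and take the trajectory of the other that meets it at time $s_*$. By (5), the position of the latter at time $t$ stays bounded as $s_*\to0$. Passing to a convergent subsequence gives a pair satisfying (5) on all of $(0,t]$. The proxy trajectory converges, so the other converges to the same point.

This proves the existence of $\Phi_t$ and both directions of (3). The Delaunay faces cover $K$, so $\bar m_t$ maps onto $K$, and hence so does $\Phi_t$.

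Finally, let $D$ be the difference of two distinct trajectories for $m_s$. Then

$$\frac d{d\sigma}\log|D|\ge\frac{1-1/a_s}\sigma=\frac d{d\sigma}\log a_s.$$

Thus $|D|/a_s$ is nondecreasing in $s$. Letting $s\to0$ gives the Lipschitz bound. $\square$

**Corollary 4.** Translate so that the affine hull of $S$ is a subspace $V$. The map $m_t$ is a gradient with values in $V$, so it depends only on the $V$-component of $x$. That component solves (1) on its own, and its initial density is

$$p^V(x)\ge n^{-1}(2\pi t_0)^{-k/2}e^{-d_S(x)^2/2t_0}.$$

Apply (3) to $x'=a_{t_0}m+\delta_{t_0}c(m)$ and project onto $V$. Almost every $m\in K$ then has a preimage $x\in V$ with $d_S(x)\le\varrho(m)+\sqrt{t_0}\,\omega(t_0)$. The Jacobian of $\Phi_{t_0}|_V$ is at most $a_{t_0}^{-k}$, so the area formula gives, for Borel $B\subset K$,

$$\hat p_0(B)\ge a_{t_0}^k\int_B\sum_{x\in V:\,\Phi_{t_0}(x)=m}p^V(x)\,dm\ge\frac{a_{t_0}^k}{n(2\pi t_0)^{k/2}}\int_Be^{-(\varrho(m)+\sqrt{t_0}\,\omega(t_0))^2/2t_0}\,dm.$$

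Inserting this lower bound into the definition of the divergence proves the claim. $\square$

### A.3 Proof of Theorem 5

Constants may change from line to line, and $n$ is assumed large. Put $t_n=\sigma_n^2$ and $\delta_n=\sqrt\kappa\,\sigma_n$. Under both schedules,

$$L^2\sigma_n\le\delta_n\le L^2\sigma_n^\beta,\qquad\text{and}\qquad L^2\sigma^\beta\le\tfrac12\quad\text{for }\sigma\le\sqrt{t_0}.$$

Let $R>0$ be the reach of $M$. We use the following facts from Federer (1959, Theorems 4.8 and 4.18).

- On $\{d_M<R\}$, each point is uniquely $q+\nu$ with $q\in M$, $\nu$ normal at $q$, and $|\nu|<R$. There $\pi(q+\nu)=q$, and $d_M^2/2$ is $C^1$ with gradient $\nu$.
- For $r<R$, the map $\pi$ is $R/(R-r)$-Lipschitz on $\{d_M\le r\}$.
- For $q,y\in M$ and any $\nu$ normal at $q$,
$$|\nu\cdot(y-q)|\le|\nu|\,|y-q|^2/(2R).\tag{6}$$

Inequality (6) has two consequences. First,

$$|q+\nu-y|^2=|\nu|^2+(1+\vartheta)|y-q|^2\quad\text{for some }|\vartheta|\le|\nu|/R.\tag{7}$$

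Second, for $q\in M$,

$$m\in\operatorname{conv}\big(M\cap\bar B(q,r)\big)\ \Longrightarrow\ d_M(m)\le9r^2/(2R).\tag{8}$$

To see (8), let $q'$ be a point of $M$ nearest to $m$, and let $\nu=m-q'$. Then $|\nu|\le r$, so the points $y$ that average to $m$ lie within $3r$ of $q'$. Averaging (6) at $q'$ over these points gives $|\nu|^2\le9r^2|\nu|/(2R)$.

#### Step 1: Properties of the sample

Let $\varphi_\sigma(\nu)=(2\pi\sigma^2)^{-(d-k)/2}e^{-|\nu|^2/2\sigma^2}$. We claim that the following hold with probability at least $1-C/n$. First,

$$\sup_{q\in M}d_S(q)\le\epsilon:=C(L/n)^{1/k},\qquad\Delta\ge n^{-3}.\tag{9}$$

Second, uniformly over $\sigma\in[\sigma_n,\sqrt{t_0}]$ and $x=q+\nu$ with $|\nu|\le4L\sigma$,

$$p_t^{(n)}(x)=\big(1+O(L\sigma^\beta)\big)f(q)\,\varphi_\sigma(\nu),\tag{10}$$

$$|\nabla g_t(x)-q|\le CL\sigma^{1+\beta},\qquad\nabla^2g_t(x)\preceq(1+CL\sigma^\beta)I.\tag{11}$$

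Small balls of radius $r$ centered on $M$ have $\mu$-mass comparable to $r^k$. A union bound over an $\epsilon/2$-net gives the first part of (9). A union bound over pairs gives the second, with failure probability at most $Cn^{2-3k}$. Note that $\epsilon\le\sigma_n$ for large $n$.

Next, fix a smooth $\psi$ on $\mathbb R^d$ with $|\psi(u)|+|\nabla\psi(u)|\le Ce^{-|u|^2/8}$, and put $u_i=(y_i-q)/\sigma$. We show that, uniformly in $q$ and $\sigma$,

$$\frac1{n\sigma^k}\sum_i\psi(u_i)=f(q)\int_{T_qM}\psi+O(L\sigma^\beta).\tag{12}$$

In a neighborhood of $q$ of fixed size, $M$ is a graph $y=q+v+O(|v|^2)$ over $v\in T_qM$. The volume element is $1+O(|v|)$, and $f(y)=f(q)+O(|v|^\beta)$. The rest of $M$ contributes an exponentially small amount. Substituting $v=\sigma u$ shows that the expectation of the left side is $f(q)\int_{T_qM}\psi+O(\sigma^\beta)$.

Each variable $\sigma^{-k}\psi(u_i)$ has magnitude and variance $O(\sigma^{-k})$, and $(n\sigma^k)^{-1}\le\sigma^{2\beta}$. Bernstein's inequality bounds the deviation by $C(\sqrt L\sigma^\beta+L\sigma^{2\beta})$, with failure probability below any prescribed power of $1/n$. The sum and its expectation are Lipschitz in $(q,\sigma)$ with constant $O(\sigma_n^{-k-1})$. A union bound over a net of polynomial size proves (12).

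By (7),

$$e^{-|x-y_i|^2/2t}=e^{-|\nu|^2/2t}W_i,\qquad W_i=e^{-|u_i|^2/2}+O\big(L\sigma|u_i|^2e^{-|u_i|^2/4}\big).$$

Apply (12) to $e^{-|u|^2/2}$ times each monomial of degree at most two, and to $(1+|u|^2)^2e^{-|u|^2/4}$ for the error term. With $\Pi_q$ the orthogonal projector onto $T_qM$, we obtain

$$\frac{1}{n(2\pi t)^{k/2}}\sum_iW_i\,\big(1,\ u_i,\ u_iu_i^\top\big)=f(q)\,\big(1,\ 0,\ \Pi_q\big)+O(L\sigma^\beta).$$

The first component is (10). The other two give (11), because $w_i\propto W_i$, $\nabla g_t-q=\sigma\sum_iw_iu_i$, and $\nabla^2g_t\preceq\sum_iw_iu_iu_i^\top$. From now on we fix a sample satisfying (9)–(11).

#### Step 2: The smoothing is inactive near $M$ for $t\ge t_n$

This step concerns schedule (A). There $L^2\sigma\le L^2\sigma^\beta\le\delta\le1/2$ for $t\in[t_n,t_0]$. We claim that, at these times,

$$m_t(x)=\nabla g_t(x)\qquad\text{whenever }d_M(x)\le2L\sigma.\tag{13}$$

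It suffices to show that, for every $x'\in\mathbb R^d$,

$$\Xi(x'):=g_t(x)+\nabla g_t(x)\cdot(x'-x)+\frac{|x'-x|^2}{2a}-g_t(x')\ge0.$$

Indeed, the paraboloid $g_t+\Xi$ is then admissible. The envelope lies between it and $g_t$, so it has the same gradient at $x$.

Write $x=q+\nu$ and $x'=q'+\nu'$, where $q$ and $q'$ are nearest points of $M$. Put $\ell=|x'-x|$, $b=|\nu'-\nu|$ and

$$U=\tfrac12|\cdot|^2-g_t=-t\log\sum_ie^{-|\cdot-y_i|^2/2t}.$$

Then $\Xi(x')=U(x')-U(x)-\nabla U(x)\cdot(x'-x)+\delta\ell^2/(2a)$. From $S\subset M$, (7), (9) and (11),

$$U(x')\ge\tfrac12|\nu'|^2-tL,\qquad U(x)\le\tfrac12|\nu|^2+t,\qquad|\nabla U(x)-\nu|\le\delta\sigma.$$

Consequently,

$$\Xi(x')\ge\tfrac12b^2-\nu\cdot(q'-q)-t(L+1)-\delta\sigma\ell+\tfrac12\delta\ell^2.$$

Since $|\nu|\le2\delta/L$, inequality (6) gives $\nu\cdot(q'-q)\le\frac{|\nu|}R(\ell^2+b^2)\le\frac\delta8(\ell^2+b^2)$. Also $\delta\sigma\ell\le\delta\ell^2/8+2\delta t$. Therefore

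$$\Xi(x')\ge\tfrac14b^2+\tfrac14\delta\ell^2-2tL.$$

Suppose that $\Xi(x')<0$. Then $b^2\le8L\sigma^2$ and $\ell^2\le8\sigma/L$. It follows that $|\nu'|\le3L\sigma$ and $|q-q'|^2\le24\sigma/L$. By (8), the whole segment $[x,x']$ lies within $4L\sigma$ of $M$. On this segment, (11) gives $\nabla^2g_t\preceq(1+\delta)I\preceq I/a$. Taylor's formula then yields $\Xi(x')\ge0$, a contradiction. This proves (13).

#### Step 3: The law at time $t_n$

Let $\mathcal T=\{d_M\le L\sigma_n\}$. We claim that the law of $x_{t_n}$ agrees with $p_{t_n}^{(n)}$ on $\mathcal T$. Under (B), this is the initial condition.

Under (A), run the unsmoothed ODE forward from a point of $\mathcal T$ at time $t_n$. As long as $|\nu|\le2L\sigma$, (11) gives

$$\frac d{d\sigma}\frac{|\nu|^2}{2\sigma^2}=\frac{\nu\cdot(q-\nabla g_t(x))}{\sigma^3}\le\sqrt\kappa\,\frac{|\nu|}\sigma.$$

So $|\nu|/\sigma$ increases by at most $\sqrt{\kappa t_0}\le1/2$, and it never reaches $2L$. By (13), the trajectory also solves the smoothed ODE. Uniqueness of solutions implies that each subset of $\mathcal T$ has the same preimage under the two backward flows. This proves the claim.

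Since $S\subset M$, we also have

$$p_{t_n}^{(n)}(\mathcal T)\ge\mathbb P\big(|\mathcal N(0,I_d)|\le L\big)\ge1-1/n.\tag{14}$$

#### Step 4: Endpoints lie close to $M$

For $t\le t_n$ we have $a_t\ge1/2$ and $\gamma_t\le\min(L,\,ne^{-\Delta^2/4t})$. Split the integral defining $\omega$ at $\sigma=n^{-4}$. Using $\Delta\ge n^{-3}$,

$$\omega(t_n)\le\int_0^{n^{-4}}\frac{8\sqrt{2n}\,\sigma}{\Delta^2}\,d\sigma+4L\sqrt{2L}\le CL^{3/2}.$$

Let $x\in\mathcal T$ and $m=\Phi_{t_n}(x)$. By (3) and Lemma 1, there is a point $x'=(1-\delta_n)m+\delta_nz$ with $m\in\operatorname{conv}N(z)$ and $|x-x'|\le CL^{3/2}\sigma_n$. In particular, $d_S(x')\le CL^{3/2}\sigma_n$.

Put $\rho=d_S(z)$, so that $|z-m|\le\rho$. For every $y\in S$,

$$|x'-y|^2=(1-\delta_n)|m-y|^2+\delta_n|z-y|^2-\delta_n(1-\delta_n)|z-m|^2\ge\delta_n^2\rho^2.$$

Hence

$$|x'-m|\le\delta_n\rho\le d_S(x')\le CL^{3/2}\sigma_n.\tag{15}$$

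Since $\delta_n\ge L^2\sigma_n$, we get $d_M(z)\le\rho\le CL^{-1/2}\le R/2$.

Let $q=\pi(z)$, and choose $y^*\in S$ within $\epsilon$ of $q$. Every $y\in N(z)$ satisfies $|z-y|\le|z-y^*|$, so (7) gives $\frac12|y-q|^2\le\frac32\epsilon^2$. Now (8) yields $d_M(m)\le14\epsilon^2/R$. Together with Step 3, this proves part 1 of the theorem.

Define $F=\pi\circ\Phi_{t_n}:\mathcal T\to M$. Proposition 3, the Lipschitz bound for $\pi$, and (15) give

$$\operatorname{Lip}(F)\le1+C\delta_n,\qquad|F(x)-\pi(x)|\le CL^{3/2}\sigma_n.\tag{16}$$

#### Step 5: No Borel set loses much volume

Let $\Lambda$ be the measure on $\mathcal T$ with density $\varphi_{\sigma_n}(x-\pi(x))$. We claim that

$$F_\#\Lambda=c\,\mathrm{vol}_M+\Lambda',\qquad c=1-C\delta_n,\quad\Lambda'\ge0,\quad\Lambda'(M)\le C'\delta_n.\tag{17}$$

Choose finitely many charts $\chi:O'\to B(0,3)\subset\mathbb R^k$, independent of $n$, such that the sets $O=\chi^{-1}B(0,1)$ cover $M$. Take them small enough that each $O'$ carries an orthonormal normal frame $E(q):\mathbb R^{d-k}\to\mathbb R^d$ with bounded derivative. For $|v|\le L\sigma_n$, the coordinates $(q,v)\mapsto q+E(q)v$ are injective and have Jacobian $1+O(L\sigma_n)$. In particular, $\Lambda(\mathcal T)\le(1+C\delta_n)\mathrm{vol}(M)$.

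Fix such a $v$, and put $F_v(q)=F(q+E(q)v)$ on $O'$. By (16), $F_v$ is locally $(1+C\delta_n)$-Lipschitz and moves points by $o(1)$. For $|u_0|<1$, the continuous map

$$u\mapsto u_0+u-\chi\big(F_v(\chi^{-1}u)\big)$$

is therefore well defined on $\bar B(0,2)$ and sends this ball into itself. Brouwer's fixed point theorem gives $F_v(O')\supset O$. By the area formula,

$$\mathrm{vol}(F_v^{-1}B)\ge(1+C\delta_n)^{-k}\,\mathrm{vol}(B)\qquad\text{for all Borel }B\subset O.$$

Integrate this against $\varphi_{\sigma_n}(v)$ over $|v|\le L\sigma_n$. That region has Gaussian mass at least $1-1/n\ge1-\delta_n$, so $\Lambda(F^{-1}B)\ge(1-C\delta_n)\mathrm{vol}(B)$. Splitting a general Borel set among the charts extends this bound to all of $M$. Comparing total masses proves (17).

#### Step 6: Conclusion

Let $P$ be the push-forward under $F$ of $p_{t_n}^{(n)}$ restricted to $\mathcal T$. By Step 3, $\hat\mu\ge P$ and $P(M)\ge1-1/n$. By (10), (16) and Hölder continuity,

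$$\left|\frac{p_{t_n}^{(n)}(x)}{f(F(x))\,\varphi_{\sigma_n}(x-\pi(x))}-1\right|\le\eta:=CL^{3/2}\sigma_n^\beta\qquad\text{on }\mathcal T.$$

Thus $P=hf\cdot F_\#\Lambda$ for a measurable function $h$ with $|h-1|\le\eta$. By (17),

$$\hat\mu\ge c\,h\,\mu,\qquad c\int h\,d\mu=P(M)-\int hf\,d\Lambda'\ge1-C\delta_n.\tag{18}$$

Since $\delta_n+\eta\le CL^2\sigma_n^\beta$, the first inequality proves part 2.

The measure $c\,h\,\mu$ has no atoms, so (18) gives $\hat p_0(S)\le\hat\mu(S)\le C\delta_n$. Finally, $-\log h\le(1-h)+(1-h)^2$ for $h\ge1/2$. Using both inequalities in (18),

$$\mathrm{KL}(\mu\|\hat\mu)\le-\log c-\int\log h\,d\mu\le C\delta_n+\eta^2.$$

This proves part 3. $\square$

### A.4 Proof of Proposition 6

Since $0\le g_t-g_0\le tL$, the fundamental theorem of calculus gives

$$|\tau*g_t'-\tau*g_0'|\le tL/(2\tau).\tag{19}$$

**Part 1.** Here $\tau_t*g_0'=\bar m_t$, so (19) replaces part 3 of Lemma 1 and gives the stated bound in place of $\omega$.

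Shifting $S$ by $-2\Delta$ deletes its largest point and adds a new smallest point. Both changes lower the posterior mean at a fixed $x$. Hence $g_t'(x+2\Delta)\le g_t'(x)+2\Delta$. As $g_t'$ is increasing and $\tau_t\le\Delta$,

$$0\le(\tau_t*g_t')'\le\Delta/\tau_t=1/a_t.$$

This denoiser is also jointly continuous and takes values in $K$. Appendix A.2 uses no other properties.

**Part 2.** Order the points increasingly and put $\Delta_i=(y_{i+1}-y_i)/2$. Let $\Omega$ be the real line with the midpoints removed. Define $A_\tau=\tau*g_0'$, with $A_0=g_0'$ and $A_\infty=(y_1+y_n)/2$. Then $A_\tau(x)$ is continuous on $[0,\infty]\times\Omega$.

As $t\to0$, we have $\tau*g_t'\to A_\tau$ uniformly in $\tau$ and locally uniformly on $\Omega$. For $\tau$ bounded below, this follows from (19). For small $\tau$, it follows from the uniform convergence $g_t'\to g_0'$ away from the midpoints.

In the time variable $u=-\log\sigma$, the ODE is $dx/du=(\tau_t*g_t')(x)-x$. Let $\theta_j$ be the law of $\tau_t$ when $u$ is uniform on $[j,j+1]$, and let $\theta$ be a subsequential weak limit on $[0,\infty]$. If a trajectory converges to $x\in\Omega$, its increments over $[j,j+1]$ tend to zero. Therefore

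$$\int A_\tau(x)\,\theta(d\tau)=x.\tag{20}$$

Suppose that endpoints are dense in $K$. By continuity, (20) holds on all of $K\cap\Omega$.

At $x=y_1$, equation (20) forces $\theta$ to be supported on $[0,\Delta_1]$. At $x=y_1+\Delta_1/2$ and for $0<\tau\le\Delta_1$,

$$A_\tau(x)-y_1=\Delta_1(\tau-\Delta_1/2)_+/\tau\le\Delta_1/2,$$

with equality only at $\tau=\Delta_1$. Also $A_0(x)=y_1$. So $\theta$ is the point mass at $\Delta_1$. Differentiating (20) gives

$$g_0'(x+\Delta_1)-g_0'(x-\Delta_1)=2\Delta_1\qquad\text{for almost every }x\in K.\tag{21}$$

Evaluating (21) near each midpoint shows that $\Delta_i\le\Delta_1$ for all $i$. Now suppose $\Delta_1=\dots=\Delta_i$ with $i<n-1$. For $x\in(y_i,y_{i+1})$ we have $g_0'(x-\Delta_1)=y_i$. By (21), $g_0'(x+\Delta_1)=y_{i+1}$ for almost all such $x$, which requires $\Delta_{i+1}\ge\Delta_1$. By induction, $S$ is evenly spaced. $\square$
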